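# The complexity of one-sided reweighted algorithms for low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Many iteratively reweighted algorithms replace a low-rank penalty on an $m\times n$ matrix, $n\le m$, by the one-sided surrogate $\langle W,X^TX\rangle$. This paper studies how many least-squares steps of this form are needed by a method that sees the measurements only through such steps. The method may choose its weights arbitrarily, use randomness, and compute freely between steps. For large $n$, under a null space property of fixed order and constant, recovery to accuracy $\delta\in[e^{-\sqrt n},1/4]$ takes $\Theta(\sqrt n\log(1/\delta))$ steps in the worst case. The lower bound holds at rank one and the upper bound needs only $W=I$. Hence no one-sided reweighting rule, convex or nonconvex, improves this order. For nuclear norm minimization over arbitrary affine sets, the complexity is $\Theta(\sqrt{n/\delta})$ when $(\log n)^2/n\le\delta\le(\log n)^{-2}$, and a new proximal iteratively reweighted algorithm attains it. For $\delta=n^{-4}$ and $m\ge n^2$, the complexity is $n^2$ up to a logarithmic factor.

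**Keywords:** low-rank matrix recovery; iteratively reweighted least squares; Schatten-$p$ quasi-norm minimization; oracle complexity; randomized algorithms

## 1 Introduction

Recovering a low-rank matrix from linear measurements is a basic task in system identification, collaborative filtering and imaging [1, 2]. One is given a linear map $A$ on $\mathbb R^{m\times n}$, where $n\le m$, and a vector $b$. The task is to find a matrix of small rank in

$$\mathcal A=\{X: A(X)=b\}. \tag{1.1}$$

The rank is usually replaced by the nuclear norm ($p=1$) or a Schatten-$p$ quasi-norm ($0<p<1$), which gives

$$\min_{X\in\mathcal A}\ \sum_i\sigma_i(X)^p. \tag{1.2}$$

The map $A$ has the *null space property* of order $r$ with constant $\eta\in(0,1)$ if

$$\sum_{i\le r}\sigma_i(H)\le\eta\sum_{i>r}\sigma_i(H)\qquad\text{for all }H\in\ker A. \tag{1.3}$$

Under (1.3), a matrix of rank at most $r$ in $\mathcal A$ is the unique solution of (1.2) for every $0<p\le1$ (see [3]).

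Reweighted algorithms smooth the objective to $\operatorname{tr}(X^TX+\varepsilon I)^{p/2}$ and majorize it by $\langle W,X^TX\rangle$ plus a constant [4–6]. Ma and Ren [7] combined this surrogate with a proximal gradient step. They proved that the objective decreases and that limit points are stationary. Their result leaves open how fast an algorithm built on this surrogate can actually recover the matrix.

To make the question precise, let $\|X\|_W^2=\langle W,X^TX\rangle$. A *one-sided step* chooses an $n\times n$ matrix $W\succ0$ and a center $V$, and receives the exact solution

$$\Pi_W(V)=\arg\min_{X\in\mathcal A}\|X-V\|_W^2. \tag{1.4}$$

A *one-sided method* is any measurable, possibly randomized procedure that accesses $\mathcal A$ only through such steps. Only the steps are counted.

Every affine set can be written in the form (1.1) with $AA^*=I$. Then $f(X)=\frac12\|A(X)-b\|^2$ has gradient $X-\Pi_I(X)$. Moreover, $f(X)+\frac12\|X-V\|_W^2$ is minimized by one step with weight $(I+W^{-1})^{-1}$. With this normalization the algorithms of [4–7] are one-sided, up to transposition. They remain so for any $p$, any smoothing schedule, and any added momentum or thresholding.

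The closest earlier work compares particular weights. Kümmerle and Sigl [8] proved local superlinear convergence for a two-sided weight when $p<1$. For $p=1$, Kümmerle *et al.* [9] proved a dimension-free local rate for such a weight. They also gave instances satisfying (1.3) on which one step of the usual one-sided iteration reduces the error by a fraction of only $O(r/n)$. This does not exclude better one-sided rules.

There are reasons to expect such rules. For $\ell_1$ minimization to fixed accuracy, suitable diagonal weights need only $O(n^{1/3})$ solves [10], whereas unweighted smoothing [11] gives the order $\sqrt n/\delta$ at relative accuracy $\delta$. With general quadratic weights, interior point methods minimize the nuclear norm in $O(\sqrt n\log(n/\delta))$ solves [12].

This paper treats all one-sided methods at once. For large $n$, it proves the following.

- Under (1.3) with fixed $r$ and $\eta$, the worst-case complexity of recovery is $\Theta(\sqrt n\log(1/\delta))$ for $e^{-\sqrt n}\le\delta\le1/4$. It is attained without reweighting (Theorem 3.4).
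- Without assumptions on $A$, a new proximal reweighted algorithm minimizes the nuclear norm in $O(\sqrt{n/\delta}+\sqrt n\log n)$ steps. This is optimal up to a constant for $(\log n)^2/n\le\delta\le(\log n)^{-2}$ (Theorems 3.5 and 3.6).
- For $m\ge n^2$ and $\delta=n^{-4}$, nuclear norm minimization needs $\Omega(n^2/\log n)$ one-sided steps, compared with $O(\sqrt n\log n)$ solves for general weights (Theorem 3.6).

The lower bounds belong to oracle complexity [13]. Related bounds for matrix–vector products appear in [14–17], and the use of the smallest singular value of a Wishart matrix follows Braverman *et al.* [14]. A step (1.4), however, solves an entire linear system exactly, with weights of unbounded condition number. We compute the conditional law of a random subspace after such solves and show that one-sided weights change it too little.

Section 2 collects notation and four lemmas. Section 3 proves the lower bounds and presents the algorithm. Section 4 concludes.

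## 2 Preliminaries

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or spectral norm, the Frobenius norm and the nuclear norm. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. For subspaces $S\subset L$, we write $L\ominus S=L\cap S^\perp$, and a vector stands for its span.

Let $X^*$ minimize the nuclear norm on $\mathcal A$, and put $\nu=\|X^*\|_*$. By duality there is a matrix $Y^*\perp\ker A$ with $\|Y^*\|\le1$ and $\langle X,Y^*\rangle=\nu$ for all $X\in\mathcal A$.

The first lemma is the basic identity of the Peaceman–Rachford iteration.

**Lemma 2.1** ([18]) *Let $W\succ0$ and $V^*=X^*+Y^*W^{-1}$. Suppose that*

$$V_t=X_t+Y_tW^{-1},\qquad P_t=\Pi_W(2X_t-V_t),\qquad V_{t+1}=V_t+2(P_t-X_t). \tag{2.1}$$

*Then*

$$\|V_{t+1}-V^*\|_W^2=\|V_t-V^*\|_W^2-4\langle X_t-X^*,Y_t-Y^*\rangle .$$

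*Proof* The reflection $2\Pi_W-\mathrm{id}$ is an isometry for $\|\cdot\|_W$. It maps $X_t-Y_tW^{-1}$ to $V_{t+1}$ and $X^*-Y^*W^{-1}$ to $V^*$. Expanding the squares gives the identity. □

**Lemma 2.2** ([19, 20])

(1) *A standard Gaussian $N\times d$ matrix has expected spectral norm at most $\sqrt N+\sqrt d$. For $d,\ell\ge2$, a standard Gaussian $(d+\ell)\times d$ matrix satisfies $\mathbb E\,\sigma_{\min}^{-1}\le e\sqrt{d+\ell}/\ell$.*

(2) *There is an integer $C_0$ such that, whenever $m_0\ge C_0(h+n_0)$, some linear map $J:\mathbb R^h\to\mathbb R^{m_0\times n_0}$ satisfies*

$$\tfrac12\|\lambda\|\|v\|\le\sqrt{n_0}\,\|(J\lambda)v\|\le\|\lambda\|\|v\|\qquad\text{for all }\lambda,v. \tag{2.2}$$

Part (2) is the matrix deviation inequality [20, Theorem 9.1.1] applied to the unit tensors $\lambda\otimes v$. Their Gaussian width is at most $\sqrt h+\sqrt{n_0}$.

Next consider an unknown $d$-dimensional subspace $L$ of a Euclidean space. A *query* $(M,x)$, with $M\succ0$, returns the $M$-orthogonal projection $p$ of $x$ onto $L$. Equivalently,

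$$p\in L,\qquad q:=M(x-p)\in L^\perp .$$

For orthogonal subspaces $S,R$, let $\mathrm{Gr}(S,R)$ be the set of $d$-dimensional $L$ with $S\subset L\subset R^\perp$, equipped with its uniform measure. A query with $x\in S+M^{-1}R$ has the same answer throughout this set. Any other query is called *new*. We write $\det(M|L)$ for the determinant of the form $M$ on $L$ in an orthonormal basis.

**Lemma 2.3** *Let $\dim S<d<\dim R^\perp$, and let $L$ have a continuous density $\varphi$ on $\mathrm{Gr}(S,R)$. For a new query, almost surely $p\notin S$ and $q\notin R$. Given the answer, $L$ has density proportional to*

$$\varphi(L)\det(M|L)\qquad\text{on }\mathrm{Gr}(S+p,R+q).$$

*Proof* Identify $\mathrm{Gr}(S,R)$ with a Grassmannian in $R^\perp/S$, and put $h=\dim(R^\perp/S)$. Let $\omega_M$ be its uniform measure for the inner product induced by $M$. By the formula for the matrix angular Gaussian distribution [21], $\omega_M$ has density proportional to $\det(M|L)^{-h/2}$. Here passage to the quotient only divides the determinant by the constant $\det(M|S)$.

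Let $E$ be the $M$-orthogonal complement of $S$ in $R^\perp$. The whole space is the $M$-orthogonal sum $S\oplus E\oplus M^{-1}R$. Since the query is new, the component $\bar x$ of $x$ in $E$ is nonzero. Under $\omega_M$, the component $\bar p$ of $p$ is almost surely different from both $0$ and $\bar x$. This proves the first assertion.

The subspaces that give the answer $p$ form $\mathrm{Gr}(S+p,R+q)$. The $M$-isometries of $E$ fixing $\bar x$ preserve $\omega_M$ and commute with the answer map. Those that also fix $\bar p$ act transitively on this fiber. Hence the conditional law under $\omega_M$ is the $M$-uniform measure on the fiber, whose density is proportional to $\det(M|L)^{-(h-2)/2}$.

The given law has density proportional to $\varphi(L)\det(M|L)^{h/2}$ with respect to $\omega_M$. Bayes' formula completes the proof. □

The next lemma shows that factors of this kind cannot make a thin slab much less likely, provided their effective rank is large.

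**Lemma 2.4** *Let $Q_1,\dots,Q_t$ be nonzero positive semidefinite forms on $\mathbb R^h$. Suppose that $\operatorname{tr}Q_i\ge\rho\|Q_i\|$, where $h\ge\rho\ge C(t+1)$ and $C$ is sufficiently large. Let $0<\|v\|\le1$ and $k\ge1$. If $u$ has density proportional to $|\langle v,u\rangle|^{k-1}\prod_iQ_i(u)$ on the unit sphere, then*

$$\mathbb P(|\langle v,u\rangle|\le\epsilon)\ge\big(c\,\epsilon\sqrt{h/k}\big)^k\qquad(0<\epsilon\le h^{-1/2}).$$

*Proof* We may assume that $\|v\|=1$ and $\operatorname{tr}Q_i=8$. By homogeneity, $u$ has the law of $g/\|g\|$, where $g$ has density proportional to

$$|z|^{k-1}\varphi(g)e^{-\|g\|^2/2},\qquad z=\langle v,g\rangle,\quad \varphi=\prod_{i=1}^tQ_i .$$

Put $Q_0(g)=8\|g\|^2/h$, and let $\Omega$ be the set on which $Q_i\ge1$ for all $0\le i\le t$. It suffices to bound from below the probability of $\Omega\cap\{|z|\le z_0\}$, where $z_0=\epsilon\sqrt{h/8}\le1$.

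Define $\psi(y)=\log y$ for $y\ge1$ and $\psi(y)=y-1$ for $y\le1$. Set

$$\tilde\varphi=\exp\sum_{i=1}^t\psi(Q_i),\qquad Q=\sum_{i=1}^tQ_i .$$

Then $\varphi\le\tilde\varphi\le e^{Q}$, and $\varphi=\tilde\varphi\ge1$ on $\Omega$. Also $\|Q\|\le8t/\rho\le1/16$. Since $\psi(y)-y$ is concave and nonincreasing, $\tilde\varphi(g)e^{-\|g\|^2/4}$ is even and log-concave.

Let $g'$ be standard Gaussian in $v^\perp$, and put $F(z)=\mathbb E\,\tilde\varphi(zv+g')$. Marginals of log-concave functions are log-concave [22]. Therefore $F(z)e^{-z^2/4}$ is even and log-concave, and so it is nonincreasing on $[0,\infty)$.

Now fix $|z|\le1$. If $Q_i(zv+g')<1$, then $Q_i(g')<2$. The eigenvalues $\lambda_j$ of $Q_i$ on $v^\perp$ are at most $8/\rho$ and sum to at least $7$. With $\theta=\rho/16$, we get

$$\mathbb P(Q_i(g')<2)\le e^{2\theta}\prod_j(1+2\theta\lambda_j)^{-1/2}\le e^{2\theta-7\theta/2}\le e^{-\rho/16}.$$

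Moreover, $\mathbb E\,\tilde\varphi(zv+g')^2\le e^{1/4}\,\mathbb Ee^{4Q(g')}\le e^{64t+1}$. For large $C$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\tilde\varphi\,1_{\Omega^c}]\le\tfrac12\le\mathbb P(zv+g'\in\Omega)\le\mathbb E[\tilde\varphi\,1_\Omega].$$

Thus $\mathbb E[\varphi\,1_\Omega]\ge F(z)/2$ whenever $|z|\le1$. The required probability is therefore at least

$$\frac{\int_0^{z_0}z^{k-1}e^{-z^2/2}F(z)\,dz}{2\int_0^\infty z^{k-1}e^{-z^2/2}F(z)\,dz}
\ \ge\ \frac{\int_0^{z_0}z^{k-1}e^{-z^2/4}\,dz}{2\int_0^\infty z^{k-1}e^{-z^2/4}\,dz}
\ \ge\ \frac{e^{-1/4}z_0^k}{k\,2^k\,\Gamma(k/2)} .$$

The last expression is at least $(cz_0/\sqrt k)^k$. □

## 3 Main results

We first construct a random subspace that is hard to learn. Fix $0<\alpha\le1$ and integers $3\le k\le d\le\alpha N/6$. Let $\pi$ be the projection of $\mathbb R^N\oplus\mathbb R^d$ onto the second summand.

Call a form $M\succ0$ on this space *flat* if some positive multiple of it has norm at most $N/d$ and has at least $\alpha N$ eigenvalues that are at least $\alpha$.

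Let $U$ be a standard Gaussian $N\times d$ matrix. Independently, let $G$ be a $d\times d$ matrix with density proportional to $|\det G|^{k-1}e^{-\|G\|_F^2/2}$. Define

$$L=\{(Uy,Gy):y\in\mathbb R^d\}=\{(\Phi y,y):y\in\mathbb R^d\},\qquad\Phi=UG^{-1}. \tag{3.1}$$

The column space of a Gaussian matrix is independent of its Gram matrix. Hence $L$ has density proportional to $|\det(\pi|_L)|^{k-1}$ on the Grassmannian.

The matrix $G^TG$ is Wishart with $d+k-1$ degrees of freedom. Lemma 2.2 gives $\mathbb E\|\Phi\|\le16\sqrt{Nd}/k$, and so

$$\mathbb P\big(\|\Phi\|\le32\sqrt{Nd}/k\big)\ge\tfrac12. \tag{3.2}$$

Let $\Psi=(\pi|_L)^{-1}$. For a unit vector $u\in L$, put

$$\zeta(u)=\operatorname{dist}\big(\pi u,\pi(L\ominus u)\big)=1/\|\Psi^Tu\|.$$

The two expressions agree because the functional $\langle\Psi^Tu,\cdot\rangle$ vanishes on $\pi(L\ominus u)$ and equals $1$ at $\pi u$. A small value of $\zeta$ means that $L$ nearly contains a direction of $\mathbb R^N$. A few flat queries can never give strong evidence against this event.

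**Lemma 3.1** *There are absolute constants $c_1>0$ and $C_1>1$ with the following property. Suppose a deterministic adaptive procedure makes at most $T$ flat queries to $L$, where $T+1\le c_1\alpha^2d$. Let $u$ be uniform on the unit sphere of $L$. Then, for $0<\epsilon\le(N+1)^{-1/2}$, almost surely*

$$\mathbb P(\zeta(u)\le\epsilon\mid\text{answers})\ge C_1^{-k}\,\mathbb P(\zeta(u)\le\epsilon)>0. \tag{3.3}$$

*Proof* Let $M_1,\dots,M_t$ be the weights of the new queries, scaled as in the definition of flatness. By induction with Lemma 2.3, the conditional density of $L$ is proportional to

$$|\det(\pi|_L)|^{k-1}\prod_{i=1}^t\det(M_i|L)\quad\text{on }\mathrm{Gr}(S,R),\qquad\dim S=\dim R=t.$$

Choose a uniform unit vector $u'$ in $L\ominus S$, and condition also on $L_0=L\ominus u'$. Then $u'$ lies on the unit sphere of $H=(L_0+R)^\perp$, which has dimension $N+1-t$. Factoring the determinants shows that its density is proportional to

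$$|\langle w,u'\rangle|^{k-1}\prod_{i=1}^tQ_i(u'),\qquad Q_i(x)=\min_{y\in L_0}\langle x-y,M_i(x-y)\rangle. \tag{3.4}$$

Here $w\in\mathbb R^d$ is a unit normal to $\pi L_0$, and $\zeta(u')=|\langle w,u'\rangle|$.

The form $M_i-Q_i$ is positive semidefinite of rank $d-1$, and $H$ has codimension at most $2d$. By interlacing, $Q_i|_H$ has at least $\alpha N-3d\ge\alpha N/2$ eigenvalues that are at least $\alpha$. Its norm is at most $N/d$.

For small $c_1$, Lemma 2.4 therefore applies with $\rho=\alpha^2d/2$. We take for $v$ the projection of $w$ onto $H$, which is almost surely nonzero. This gives

$$\mathbb P(\zeta(u')\le\epsilon/2\mid\text{answers})\ge\big(c\,\epsilon\sqrt{N/k}\big)^k. \tag{3.5}$$

We may realize $u$ as $\beta u'+u''$, where $\beta\ge0$ and $u''\in S$. The pair $(\beta,u'')$ is independent of $(L,u')$ and symmetric in $u''$. Since $\mathbb E(1-\beta^2)=t/d\le1/4$, we have $\beta\ge1/2$ with probability at least $2/3$. For at least one sign,

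$$\|\Psi^T(\beta u'\pm u'')\|\ge\beta\|\Psi^Tu'\|.$$

Thus $\zeta(u)\le2\zeta(u')$ with conditional probability at least $1/3$. After reducing $c$, the bound (3.5) also holds for the event $\zeta(u)\le\epsilon$.

Finally, (3.4) with $t=0$ shows that the unconditional law of $\zeta(u)^2$ is $\mathrm{Beta}(k/2,N/2)$. Hence

$$0<\mathbb P(\zeta(u)\le\epsilon)\le\frac{\Gamma((N+k)/2)}{\Gamma(N/2)\Gamma(k/2+1)}\,\epsilon^k\le\big(C\epsilon\sqrt{N/k}\big)^k.$$

Dividing the two estimates proves (3.3). □

We now embed this construction in a matrix problem. Fix positive integers $a,s,n_0$, and put

$$N=asn_0,\qquad m_0=3C_0N,\qquad\alpha=\frac1{12s^2}.$$

Consider matrices of the form

$$[Z,K]=\begin{pmatrix}Z\\ \operatorname{Diag}(K,\dots,K)\end{pmatrix},\qquad Z\in\mathbb R^{a\times sn_0}\cong\mathbb R^N,\quad K\in\mathbb R^{m_0\times n_0},$$

with $s$ copies of $K$. Take $J:\mathbb R^{N+d}\to\mathbb R^{m_0\times n_0}$ from (2.2), and let $\Lambda=\operatorname{Diag}(I_N,\sqrt{d/N}\,I_d)$. For $B=(B_1,B_2)\in\mathbb R^N\oplus\mathbb R^d$, define

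$$A_0[Z,K]=\Lambda\big((Z,0)+J^*K\big),\qquad\mathcal A(B,L)=\{[Z,K]:A_0[Z,K]\in B+L\}. \tag{3.6}$$

The following lemma is the only place where the lower bounds use one-sidedness.

**Lemma 3.2** *Every one-sided step on $\mathcal A(B,L)$ can be computed from $B$ and one flat query to $L$.*

*Proof* Let $\widetilde W$ be the sum of the $s$ diagonal $n_0\times n_0$ blocks of $W$. In the variables $(Z,K)$, the quadratic part of (1.4) is $\|Z\|_W^2+\|K\|_{\widetilde W}^2$.

Minimize first over each fiber of the known surjective map $A_0$. What remains is the projection of a known point onto $B+L$, with weight $M=(\Lambda\Sigma\Lambda)^{-1}$. For $\lambda=(\lambda_1,\lambda_2)$, the form $\Sigma$ is given by

$$\langle\lambda,\Sigma\lambda\rangle=\|\lambda_1\|_{W^{-1}}^2+\|J\lambda\|_{\widetilde W^{-1}}^2. \tag{3.7}$$

Scale $W$ so that $\operatorname{tr}\widetilde W^{-1}=n_0$. By (2.2), the last term of (3.7) lies between $\|\lambda\|^2/4$ and $\|\lambda\|^2$. In particular, $\|M\|\le4N/d$.

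Let $i=\lceil n_0/(2s)\rceil$, and let $w$ be the $i$th largest eigenvalue of $W$. Each vector in $\mathbb R^{n_0}$ has $s$ copies in $\mathbb R^{sn_0}$, one for each block. Requiring all copies to be orthogonal to the top $i-1$ eigenvectors of $W$ leaves a subspace of dimension at least $n_0/2$. On this subspace $\widetilde W\preceq swI$. Therefore

$$n_0=\operatorname{tr}\widetilde W^{-1}\ge\frac{n_0}{2sw},\qquad\text{so that}\qquad \frac1w\le2s.$$

Now take $\lambda_2=0$, and let the rows of $\lambda_1$ lie in the span of the top $i$ eigenvectors of $W$. Such $\lambda$ form a subspace of dimension $ai\ge N/(2s^2)$. On it, $\Lambda$ is the identity and (3.7) is at most $3s\|\lambda\|^2$.

Thus $M/4$ has norm at most $N/d$ and at least $N/(2s^2)$ eigenvalues that are at least $1/(12s)$. Hence $M$ is flat. □

For an integer $\chi\ge1$, let $\mathcal F_\chi$ be the family of affine sets $\mathcal A$ of matrices $[Z,K]$ that contain a point $[Z^\natural,0]$ satisfying

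$$\|Z^\natural\|_F\le1,\qquad\|Z-Z^\natural\|_F\le\frac{33\chi}{\sqrt{n_0}}\|K\|_*\quad\text{for all }[Z,K]\in\mathcal A. \tag{3.8}$$

**Proposition 3.3** *For each $s$ there is $c_s>0$ such that the following holds for all sufficiently large $N$. Let $0<\delta\le1/4$ and $\chi\log(N/\delta)\le c_sN$. Suppose that a one-sided method with at most $T$ steps finds $Z^\natural$ to Frobenius error $\delta$, with probability at least $1/2$, on every member of $\mathcal F_\chi$. Then*

$$T\ge c_s\,\chi\log(1/\delta).$$

*Proof* Put

$$\ell=\log(1/\delta),\qquad j=\Big\lceil\frac{2\log N}{\ell}\Big\rceil,\qquad k=\Big\lfloor\frac{j\ell}{8\log C_1}\Big\rfloor,\qquad d=k\chi .$$

Then $2\log N\le j\ell\le2\log(N/\delta)$. For large $N$ and small $c_s$, we have $3\le k\le d\le\alpha N/6$. It suffices to contradict

$$jT+1\le c_1\alpha^2d, \tag{3.9}$$

because $d\ge c\chi j\ell$ and $d\to\infty$ with $N$.

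If an output $\widehat Z$ is successful, then $(\mathcal A-[\widehat Z,0])/\delta$ again belongs to $\mathcal F_\chi$. A step on that set is equivalent to a step on $\mathcal A$. Repeating the method $j$ times therefore gives a method with $jT$ steps and error at most $\delta^j$, with success probability at least $2^{-j}$. Let $\widehat Z$ now denote its output. On other instances, we stop it after $jT$ steps with an arbitrary output.

Draw $L$ as in (3.1). Independently draw a standard Gaussian vector $g=(g_1,g_2)$, and set

$$B=\frac{(g_1,\epsilon g_2)}{4\sqrt N}$$

for a small $\epsilon>0$. Run the repeated method on $\mathcal A(B,L)$, and consider the event

$$\mathcal E=\{\|\widehat Z-B_1\|_F\le2\delta^j\}.$$

We first show that $\mathcal E$ is not too unlikely. The set $\mathcal A(B,L)$ contains $[Z^\natural,0]$ with $Z^\natural=B_1-\Phi B_2$. For any member $[Z,K]$, write $J^*K=(y_1,y_2)$. By (3.6) and (2.2),

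$$Z-Z^\natural=-y_1+\sqrt{d/N}\,\Phi y_2,\qquad\|J^*K\|\le\|K\|_*/\sqrt{n_0}.$$

On the event in (3.2), we have $\sqrt{d/N}\,\|\Phi\|\le32\chi$. This gives the second condition in (3.8).

For such $L$ and sufficiently small $\epsilon$, with probability at least $1/2$ we also have $\|B_1\|\le1/2$ and $\|\Phi B_2\|\le\delta^j$. The instance then belongs to $\mathcal F_\chi$, and success implies $\mathcal E$. Hence $\mathbb P(\mathcal E)\ge2^{-j}/4$.

Condition on $B$ and on the random seed of the method. By Lemma 3.2, the event $\mathcal E$ is then determined by the answers to at most $jT$ flat queries. Under (3.9), Lemma 3.1 gives, after averaging,

$$\mathbb P(\mathcal E\mid\zeta(u)\le\epsilon)\ge C_1^{-k}\,\mathbb P(\mathcal E)\ge C_1^{-k}2^{-j}/4. \tag{3.10}$$

We next bound the same probability from above. Fix $L$ and $u$ with $\zeta(u)\le\epsilon$. Then $\|\Psi\|\ge1/\epsilon$, so $L$ contains a unit vector $(x_1,x_2)$ with $\|x_2\|\le\epsilon$. Let $(e_1,e_2)$ be the unit vector in the direction $(x_1,x_2/\epsilon)$. It satisfies $\|e_1\|\ge1/2$.

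Moving $g$ in this direction does not change $B+L$. The corresponding coordinate of $g$ is therefore a standard normal variable independent of $\widehat Z$. Given the orthogonal component of $g$ and the seed, $\mathcal E$ confines this coordinate to an interval of length at most $32\delta^j\sqrt N$. Thus

$$\mathbb P(\mathcal E\mid\zeta(u)\le\epsilon)\le13\,\delta^j\sqrt N. \tag{3.11}$$

We have $2\delta\le\sqrt\delta$ and $\sqrt N\le e^{j\ell/4}$. Combining (3.10) and (3.11) yields

$$e^{-j\ell/8}\le C_1^{-k}\le52(2\delta)^j\sqrt N\le52e^{-j\ell/4}.$$

This is false for large $N$, since $j\ell\ge2\log N$. □

We can now determine the complexity of recovery.

**Theorem 3.4** *Fix $r\ge1$ and $\eta\in(0,1)$. Consider all instances in which $A$ satisfies (1.3) and $b=A(X^\natural)$, with $\operatorname{rank}X^\natural\le r$ and $\|X^\natural\|_*\le1$. Let $T_{\rm rec}$ be the least number of steps with which a one-sided method achieves $\|\widehat X-X^\natural\|_*\le\delta$, with probability at least $1/2$, on every such instance. For sufficiently large $n$, all $m\ge n$, and $e^{-\sqrt n}\le\delta\le1/4$,*

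$$c\sqrt n\log(1/\delta)\le T_{\rm rec}\le C\sqrt n\log(1/\delta),$$

*where $c$ and $C$ depend only on $r$ and $\eta$. The lower bound holds even if $\operatorname{rank}X^\natural\le1$. The upper bound is attained deterministically with $W=I$.*

*Proof* For the lower bound, choose

$$a=1,\qquad s=\Big\lceil\frac{2r(1+\eta)}{\eta}\Big\rceil,\qquad n_0=\Big\lfloor\frac n{4C_0s^2}\Big\rfloor,\qquad\chi=\lfloor c'\sqrt{n_0}\rfloor.$$

Take $c'\le1/33$ small enough, depending on $s$, that Proposition 3.3 applies for all $\delta\ge e^{-\sqrt n}$. The matrices $[Z,K]$ have at most $n$ rows and columns. Pad them with zeros to size $m\times n$. In a step, this only replaces $W$ by a principal submatrix and changes the center.

Let $H=[Z,K]$ be a difference of two points in a member of $\mathcal F_\chi$. By (3.8), $\|Z\|_F\le\|K\|_*$. Consequently,

$$\sigma_1(H)\le2\|K\|_*\le\frac2s\|H\|_*,$$

which implies (1.3). The matrix $[Z^\natural,0]$ has rank at most one and nuclear norm at most one. Proposition 3.3 gives the lower bound.

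For the upper bound we restart a first-order method, an idea used for recovery problems in [23]. Let $X\in\mathcal A$ and $H=X-X^\natural$. Mirsky's inequality $\|X\|_*\ge\sum_i|\sigma_i(X^\natural)-\sigma_i(H)|$ and (1.3) give

$$\|X\|_*-\|X^\natural\|_*\ge\frac{1-\eta}{1+\eta}\|H\|_*. \tag{3.12}$$

In particular, $X^*=X^\natural$.

Suppose that $\|V_0-X^*\|_*\le\rho$. Run (2.1) with $W=I/\gamma$, where $\gamma=\rho/\sqrt n$, so that $\Pi_W=\Pi_I$. Obtain $X_t$ by soft-thresholding the singular values of $V_t$ at $\gamma$. Then $Y_t\in\partial\|X_t\|_*$, and so

$$\langle X_t-X^*,Y_t-Y^*\rangle\ge\|X_t\|_*-\langle X_t,Y^*\rangle\ge0.$$

Also $\|V_0-V^*\|_F\le2\rho$. Let $\bar X$ and $\bar P$ be the averages over $T$ iterations. Lemma 2.1 yields

$$\|\bar X\|_*-\langle\bar X,Y^*\rangle\le\frac{\rho\sqrt n}T,\qquad\|\bar P-\bar X\|_F=\frac{\|V_T-V_0\|_F}{2T}\le\frac{2\rho}T.$$

The function $\|X\|_*-\langle X,Y^*\rangle$ is $2\sqrt n$-Lipschitz in the Frobenius norm. Hence $\|\bar P\|_*-\nu\le5\rho\sqrt n/T$. By (3.12), $O(\sqrt n)$ steps give $\|\bar P-X^*\|_*\le\rho/2$.

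Start from $V_0=0$ and $\rho=1$, and repeat this $\lceil\log_2(1/\delta)\rceil$ times. □

A good initial point does not avoid the lower bound. Replace each hard instance $\mathcal A$ by $[Z_0,0]+\rho\mathcal A$, where the row $Z_0$ is known and $\rho$ is arbitrarily small. The kernel is unchanged, and the solution still has rank at most one. Reducing the error from $\rho$ to $\delta\rho$ takes the same number of steps. Thus no one-sided method has a local convergence bound under (1.3) whose constants are independent of the dimension, whichever $p$ it uses.

We turn to nuclear norm minimization without assumptions on $A$. We use the variational formula [24]

$$\|X\|_*=\inf_{D\succ0}h(X,D),\qquad h(X,D)=\tfrac12\|X\|_{D^{-1}}^2+\tfrac12\operatorname{tr}D,$$

in which $h$ is jointly convex. A logarithmic barrier in $D$ keeps the weight suitable for the next stage. Barriers have been combined with splitting methods in [25] and used to rescale first-order methods in [26].

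**Algorithm 1** (Proximal iteratively reweighted algorithm for (1.2) with $p=1$)

1. *Input:* $\delta\in(0,1)$.
2. *Initialization:* Set $X=\Pi_I(0)$, and return it if $X=0$. Otherwise set $\varepsilon=\sqrt n\|X\|_F$ and $D=\varepsilon I/n$.
3. If $\varepsilon\le\delta\|X\|_*/2$, output $X$. Otherwise set
$$\mu=\frac{\varepsilon}{16n},\quad\gamma=\sqrt{\frac{n\|X\|_*}{\varepsilon}},\quad T=\lceil48\gamma\rceil,\quad W=(\gamma D)^{-1},\quad V_0=\gamma X.$$
4. For $t=0,\dots,T-1$, compute
$$(X_t,D_t)=\arg\min_{X',\,D'\succ0}\ h(X',D')-\mu\log\det D'+\tfrac12\|X'-V_t\|_W^2,$$
$$P_t=\Pi_W(2X_t-V_t),\qquad V_{t+1}=V_t+2(P_t-X_t).$$
5. With $\bar D=\frac1T\sum_tD_t$, update successively
$$D\leftarrow\tfrac18D+\tfrac78\bar D,\qquad X\leftarrow\Pi_{D^{-1}}(0),\qquad\varepsilon\leftarrow\varepsilon/2.$$
Return to line 3.

The minimization in line 4 is convex and coercive, and it involves neither $A$ nor $b$.

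**Theorem 3.5** *For every nonempty affine set $\mathcal A\subset\mathbb R^{m\times n}$, Algorithm 1 returns $X\in\mathcal A$ with $\|X\|_*\le(1+\delta)\nu$. It uses*

$$O\big(\sqrt{n/\delta}+\sqrt n\log n\big)$$

*one-sided steps and changes the weight $O(\log(2n/\delta))$ times.*

*Proof* Put $D^*=(X^{*T}X^*)^{1/2}$, and define

$$\begin{aligned}\Delta(X,D)&=h(X,D)-\langle X,Y^*\rangle\\&=\tfrac12\|X-Y^*D\|_{D^{-1}}^2+\tfrac12\langle D,I-Y^{*T}Y^*\rangle.\end{aligned} \tag{3.13}$$

This function is nonnegative and jointly convex. On $\mathcal A$ it is at least $\|X\|_*-\nu$, and for fixed $D$ it is minimized there by $\Pi_{D^{-1}}(0)$. We claim that, at every visit to line 3,

$$\Delta(X,D)\le\varepsilon,\qquad\operatorname{tr}(D^{-1}D^*)\le4n. \tag{3.14}$$

Initially $\nu\le\varepsilon\le\sqrt n\,\nu$. Moreover, $\Delta(X,D)=\varepsilon-\nu$ and $\operatorname{tr}(D^{-1}D^*)=n\nu/\varepsilon$, so the claim holds.

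Assume (3.14) at the start of a stage. The optimality conditions in line 4 are

$$Y_t:=X_tD_t^{-1}=(V_t-X_t)W,\qquad I-Y_t^TY_t=2\mu D_t^{-1}.$$

They give $\|X_t\|_{D_t^{-1}}^2=\operatorname{tr}D_t-2n\mu$. Therefore

$$\langle X_t,Y_t-Y^*\rangle=\Delta(X_t,D_t)-n\mu .$$

The polar decomposition of $X^*$ gives $2\langle X^*,Y_t\rangle\le\operatorname{tr}D^*+\langle D^*,Y_t^TY_t\rangle$. Hence

$$\langle X^*,Y^*-Y_t\rangle\ge\mu\operatorname{tr}(D_t^{-1}D^*).$$

Adding these relations and applying Lemma 2.1, we obtain

$$\|V_T-V^*\|_W^2+4\sum_{t<T}\big[\Delta(X_t,D_t)+\mu\operatorname{tr}(D_t^{-1}D^*)\big]\le\|V_0-V^*\|_W^2+4Tn\mu. \tag{3.15}$$

Here $V^*=X^*+\gamma Y^*D$. Since $(D^*)^2\preceq\nu D^*$, it follows from (3.13) and (3.14) that

$$\|V_0-V^*\|_W^2\le2\gamma\|X-Y^*D\|_{D^{-1}}^2+\frac2\gamma\|X^*\|_{D^{-1}}^2\le4\gamma\varepsilon+\frac{8n\nu}\gamma\le12\gamma\varepsilon\le\frac{T\varepsilon}4.$$

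Thus the right side of (3.15) is at most $T\varepsilon/2$. Let bars denote averages over the stage. Convexity gives

$$\Delta(\bar X,\bar D)\le\varepsilon/8,\qquad\operatorname{tr}(\bar D^{-1}D^*)\le2n.$$

The matrix $E=\bar P-\bar X=(V_T-V_0)/(2T)$ satisfies

$$\|E\|_{D^{-1}}^2\le\frac{\gamma}{2T^2}\Big(\frac{T\varepsilon}2+\frac{T\varepsilon}4\Big)\le\frac{\varepsilon}{128}.$$

Let $D^+=\frac18D+\frac78\bar D$, and consider the feasible matrix

$$X'=\tfrac18X+\tfrac78\bar P=\tfrac18(X+7E)+\tfrac78\bar X.$$

By (3.13), $\Delta(X+7E,D)\le2\Delta(X,D)+49\|E\|_{D^{-1}}^2$. Joint convexity now yields

$$\Delta(X',D^+)\le\frac18\Big(2+\frac{49}{128}\Big)\varepsilon+\frac\varepsilon8\le\frac\varepsilon2.$$

Also $\operatorname{tr}((D^+)^{-1}D^*)\le16n/7\le4n$. Line 5 minimizes $\Delta(\cdot,D^+)$ over $\mathcal A$, so (3.14) is preserved.

At termination, $\|X\|_*\le\nu+\delta\|X\|_*/2$, which gives the required accuracy. Every executed stage has $\varepsilon>\delta\nu/2$ and costs at most $48\sqrt{n(1+\nu/\varepsilon)}+2$ steps. There are $O(\log(2n/\delta))$ stages, and $\varepsilon$ is halved in each. Summing their costs completes the proof. □

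The last theorem shows that this rate is optimal over a wide range of accuracies.

**Theorem 3.6** *Let $T_{\rm nuc}$ be the least number of steps with which a one-sided method, on every nonempty affine set, returns a feasible $X$ with $\|X\|_*\le(1+\delta)\nu$ with probability at least $1/2$. There is $\delta_0>0$ such that, for sufficiently large $n$ and all $m\ge n$,*

$$T_{\rm nuc}\ge\begin{cases}c\min\{\sqrt{n/\delta},\ n/\log n\},&1/n\le\delta\le\delta_0,\\[4pt]\dfrac c{\log n}\min\{(n^2/\delta)^{1/3},\ n^2,\ m\},&0<\delta\le1/n.\end{cases} \tag{3.16}$$

*Moreover, $T_{\rm nuc}\le Cn^2\log(n/\delta)$. In particular:*

(1) *$T_{\rm nuc}=\Theta(\sqrt{n/\delta})$ for $(\log n)^2/n\le\delta\le(\log n)^{-2}$;*

(2) *$cn^2/\log n\le T_{\rm nuc}\le Cn^2\log n$ for $\delta=n^{-4}$ and $m\ge n^2$.*

*Proof* Choose $s=1$, $n_0=\lfloor n/(4C_0)\rfloor$, and an integer $a$ with $1\le a\le\min\{n/2,m/n\}$. Embed each member of $\mathcal F_\chi$ by

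$$[Z,K]\longmapsto X=\begin{pmatrix}\sigma I_a&Z\\0&K\end{pmatrix},\qquad\sigma=(a\delta)^{-1/2}.$$

These matrices have at most $an\le m$ rows and at most $n$ columns, and we pad them with zeros. Fixed entries contribute only known linear and constant terms to (1.4). Steps on the embedded set are therefore one-sided steps on the original set.

Every embedded matrix satisfies $\|X\|_*\ge a\sigma+\|K\|_*$. The image of $[Z^\natural,0]$ has nuclear norm

$$\operatorname{tr}(\sigma^2I+Z^\natural Z^{\natural T})^{1/2}\le a\sigma+\frac1{2\sigma}.$$

A successful output therefore has $\|K\|_*\le\delta a\sigma+1/\sigma=2\sqrt{a\delta}$. By (3.8),

$$\|Z-Z^\natural\|_F\le66\chi\sqrt{a\delta/n_0}.$$

Take

$$\chi=\Big\lfloor c'\min\Big\{\sqrt{\frac n{a\delta}},\ \frac{an}{\log n}\Big\}\Big\rfloor$$

with $c'$ small. The error is then at most $1/4$. Provided that $\chi\ge1$, Proposition 3.3 with accuracy $1/4$ gives $T_{\rm nuc}\ge c\chi$.

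For $\delta\ge1/n$, choose $a=1$. For $\delta\le1/n$, choose

$$a=\big\lfloor\min\{(n\delta)^{-1/3},\ n/2,\ m/n\}\big\rfloor,$$

which ensures $\sqrt{n/(a\delta)}\ge an$. In both cases $\chi\ge1$ for large $n$, and (3.16) follows.

For the upper bound, consider the convex function $\phi(D)=\min_{X\in\mathcal A}\|X\|_{D^{-1}}^2$ on

$$\{D:\operatorname{tr}D=1,\ D\succeq\delta I/(2n)\}.$$

One step gives the minimizer $X$, the value $\phi(D)$, and the gradient $-D^{-1}X^TXD^{-1}$. On this set,

$$\|X\|_*^2\le\phi(D)\le2n\nu^2/\delta.$$

The case $\nu=0$ is trivial. Otherwise the matrix $(1-\delta/2)D^*/\nu+\delta I/(2n)$ shows that $\min\phi\le(1+\delta)\nu^2$.

In dimension at most $n^2$, the center of gravity method reduces the error to a fraction $\theta$ of the range of a convex function in $O(n^2\log(1/\theta))$ evaluations [13]. With $\theta=\delta^2/(2n)$, it finds $D$ with $\phi(D)\le(1+2\delta)\nu^2$. The corresponding $X$ has the required accuracy.

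Statements (1) and (2) follow from these bounds and Theorem 3.5. □

## 4 Conclusion

For methods that access the measurements only through one-sided least-squares steps, this paper has determined the worst-case complexity of recovery under a fixed null space property, for $e^{-\sqrt n}\le\delta\le1/4$. Nonconvex penalties, adaptive weights and randomization cannot improve on the unweighted order $\sqrt n\log(1/\delta)$. For nuclear norm minimization, Algorithm 1 has the optimal order $\sqrt{n/\delta}$ in the range of Theorem 3.6(1).

These results count solves rather than arithmetic operations. They are worst-case statements and do not describe typical Gaussian measurement operators. The nuclear norm bounds leave a gap for $n^{-4}<\delta<1/n$, and also at high accuracy when $m<n^2$. Methods that alternate between left and right weights are not covered.
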